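# The Optimal Weighted Cost of Markov Network Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the topology of a Markov network determines the cost of learning its structure from conditional independence tests. Cost is the weighted number of tests, in which a test is charged the number of variables it involves. The standard algorithms pay $\Omega(n^2)$ on every network with $n$ variables. We prove that the optimal cost is $\Theta(n^{2-1/d})$ for the $d$-dimensional grid, $d\ge2$, and $\Theta(n^2)$ for bounded-degree expanders. The exponent $2-1/d$ remains optimal for arbitrarily irregular lattices of bounded distortion when $d\ge3$, and for lattices that are flat at large scales when $d=2$. For every bounded-degree vertex-transitive network of diameter $D\le n^{1/3}$, the optimal cost is $n^{2+o(1)}/D$. Our algorithms build a separator around a region before examining most of its variables. The matching lower bounds follow from one theorem: in a network with at most exponentially many local cuts of each size, learning costs at least a constant times $n$ times the size of a balanced cut. This holds for randomized algorithms that know the topology and may use any rules of inference.

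## 1. Introduction

A Markov network describes the conditional independences of a distribution by an undirected graph. In image analysis, spatial statistics and physics this graph is usually a lattice, regular or not. Independence-based algorithms recover it by testing statements of the form "$x$ is independent of $y$ given $Z$."

Bromberg, Margaritis, and Honavar (2009) gave two such algorithms, GSMN\* and GSIMN. They compared them by the *weighted number of tests*, in which a test has weight $2+|Z|$, because this weight is proportional to the time the test takes on data. GSIMN deduces some outcomes from others through Pearl's axioms, and saved a substantial fraction of the cost in their experiments. Both algorithms begin by testing all pairs, so both cost at least $n(n-1)$. The authors left open how the number of tests depends on the topology, and singled out grids.

In this paper we answer that question in their cost measure. Let $W(\Gamma)$ be the least weighted cost of learning a network with topology $\Gamma$. Precise definitions are in Section 3.

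**Theorem 1.** *Fix $\varepsilon>0$. For connected topologies $\Gamma$ of bounded degree on $n$ vertices, the following bounds hold.*

| | Topology | Lower bound on $W(\Gamma)$ | Upper bound on $W(\Gamma)$ |
|---|---|---|---|
| (a) | grid, dimension $d\ge2$ | $\Omega(n^{2-1/d})$ | $O(n^{2-1/d})$ |
| (b) | any lattice, dimension $d\ge3$ | $\Omega(n^{2-1/d})$ | $O(n^{2-1/d+\varepsilon})$ |
| (c) | flat lattice, dimension 2 | $\Omega(n^{3/2-\varepsilon})$ | $O(n^{3/2+\varepsilon})$ |
| (d) | vertex-transitive, diameter $D\le n^{1/3}$ | $\Omega(n^2/D)$ | $O(n^{2+\varepsilon}/D)$ |
| (e) | expander | $\Omega(n^2)$ | $O(n^2)$ |

Thus spatial networks can be learned with a polynomial saving over testing all pairs. On expanders no ordering of tests and no inference procedure gives a subquadratic cost.

We present three variants of one method, **EMN** (Enclosure-based Markov Network learning). Once a region has been separated from the rest of the network, tests inside it are cheap. The difficulty is that learning one Markov blanket initially costs about $n$. The first separators must therefore be found by examining hardly more variables than they contain.

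Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 presents the algorithms. Section 5 proves the lower bound and Theorem 1, and Section 6 lists what remains open. The longer proofs are in Appendices A to D.

## 2. Related Work

Grow-Shrink (Margaritis & Thrun, 2000), PC (Spirtes, Glymour, & Scheines, 2000), GSMN\* and GSIMN all test every pair of variables. Korhonen, Fomin, and Parviainen (2024) determined the conditioning set size needed for each Markov network, and bounded the number of tests when that size is capped. Recent work treats the number of tests in causal discovery (Franquesa Monés, Zhang, & Uhler, 2026) and a stronger oracle that returns all components of an induced subgraph (Harviainen & Parviainen, 2026). These results do not give a subquadratic weighted cost.

Subquadratic algorithms are known for trees. Jagadish and Sen (2013) learn a bounded-degree tree with $O(n\log^2n)$ tests of weight three. Lugosi, Truszkowski, Velona, and Zwiernik (2021) treat tree-like and small-treewidth Gaussian models using numerical covariance queries. The networks in Theorem 1 have treewidth $\Omega(\sqrt n)$. We know of no earlier subquadratic bound or matching lower bound on their weighted cost.

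Several of our tools come from other areas. The grid recursion is nested dissection (George, 1973). Counting cuts to control a random vertex set is the Peierls argument, and Lemma 1 adapts a theorem of Easo, Severo, and Tassion (2025) to finite graphs. Collisions of random walks were used in property testing by Goldreich and Ron (2000), and our estimate for intersecting walks follows Lyons, Peres, and Schramm (2003). Local partitioning algorithms (e.g., Andersen & Peres, 2009) do work at least proportional to the volume of the set they find. Our application needs work close to the size of its boundary.

## 3. Notation and Preliminaries

The network is a connected graph $G$ on a set $V$ of $n$ variables, with maximum degree at most a constant $\Delta$. For $A\subseteq V$, let $\partial A$ be the set of edges leaving $A$, and $N(A)$ the set of their endpoints outside $A$. Thus $N(v)$ is the Markov blanket of $v$.

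We write $B(v,r)$ for the ball of radius $r$ in the graph distance, $\mathrm{vol}(r)$ for the largest size of such a ball, and $D$ for the diameter. The notation $\tilde O$ hides powers of $\log n$. Hidden constants and powers may depend on $\Delta$, $\varepsilon$ and the constants defining the class of networks. Throughout, $n$ is sufficiently large.

### 3.1 Tests and Their Cost

As in Bromberg et al., the distribution is faithful to $G$ and tests are answered by an oracle. A test $(X,Y\mid Z)$ on disjoint sets returns "independent" exactly when $Z$ separates $X$ from $Y$. Its weight is $|X|+|Y|+|Z|$. Our algorithms use only singletons $X$ and $Y$, while the lower bound allows arbitrary sets.

A *topology* $\Gamma$ is a graph whose vertices we call *positions*. A network with this topology is given by a bijection from variables to positions. Consider randomized algorithms that, for every bijection, return the correct edge set with probability at least $2/3$. Then $W(\Gamma)$ is the least worst-case expected total weight of such an algorithm. The algorithm may depend on $\Gamma$, although our lattice algorithms need only the parameters of the class.

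### 3.2 Topologies

The *grid* is $\{1,\dots,L\}^d$ with nearest-neighbor edges. A *$d$-dimensional lattice* is a graph with a map $\varphi$ into the grid or the torus $\mathbb Z_L^d$ that has two properties, for a constant $K$. Every point is within distance $K$ of the image, and
$$K^{-1}\mathrm{dist}(\varphi u,\varphi v)-K\le \mathrm{dist}(u,v)\le K\,\mathrm{dist}(\varphi u,\varphi v)+K .$$
No local regularity is required.

A lattice over $\mathbb Z_L^2$ is *$(\eta,\rho)$-flat*, where $\rho\ge1$, if some norm within a factor $K$ of the Euclidean norm satisfies
$$\big|\mathrm{dist}(u,v)-\|\varphi u-\varphi v\|\big|\le\eta\|\varphi u-\varphi v\|+\rho ,$$
with norm distances taken on the torus. A family is *flat* if $\eta\to0$ and $\rho=n^{o(1)}$. Distances in a connected doubly periodic graph are within an additive constant of a norm (Burago, 1992). Hence the triangular, hexagonal and eight-neighbor lattices with periodic boundary are flat.

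An *expander* satisfies $|\partial A|=\Omega(|A|)$ for $|A|\le n/2$. A graph is *vertex-transitive* if its automorphisms can move any vertex to any other.

### 3.3 Robust Networks

A *pocket* is a nonempty set $A$ with $|A|\le n/2$ such that both $A$ and $V-A$ are connected. For $\lambda\ge2$, the graph is *$\lambda$-robust* if, for every $v$ and $t$, at most $\lambda^t$ pockets contain $v$ and have $|\partial A|=t$, and each of them has at most $\lambda^t$ vertices.

Robustness follows from an isoperimetric inequality
$$|\partial A|\ge c\,|A|^{1-1/q}\qquad\text{whenever }|A|\le n/2. \tag{1}$$

**Lemma 1.** *A graph satisfying (1) is $O(1)$-robust if $q=3$, and $O(\log^2n)$-robust if $q=2$. The two-dimensional grid is $O(1)$-robust.*

The proof is in Appendix A.

Let $P$ be the symmetric transition matrix of the walk that moves to each neighbor with probability $1/(2\Delta)$ and otherwise stays put. We use two standard bounds, for $s\ge1$. The first holds in every graph (Carne, 1985). The second follows from (1) (Morris & Peres, 2005).
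$$P^s(x,y)\le2e^{-\mathrm{dist}(x,y)^2/(2s)}, \tag{2}$$
$$|P^s(x,y)-1/n|=O(s^{-q/2}). \tag{3}$$

## 4. Algorithms and Related Concepts

We first describe the procedure that learns one blanket. The three variants of EMN differ in how they make it cheap.

### 4.1 Enclosures and the Shrink Procedure

An *enclosure* of $v$ is a known set $U\supseteq\{v\}\cup N(v)$. Algorithm 1 recovers the blanket from an enclosure. Its parameters are $s=2\Delta$, $\mu=2\lambda^\Delta$ and $p=(10\mu)^{-2}$.

---
**Algorithm 1** Shrink$(v,U)$.

1. Draw $y$ uniformly from $V$. Put each element of $U-\{v\}$ in $Z$ independently with probability $p$. Restart if $y\in Z\cup\{v\}$, or if $v$ and $y$ are dependent given $Z$.
2. While $|Z|>4s$, do the following. Split $Z$ into $4s$ blocks whose sizes differ by at most one. For each block in turn, remove it from $Z$ if $v$ and $y$ are independent given what would remain. Restart the algorithm if more than $s$ blocks survive.
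3. Let $C$ consist of $Z$ and all $u\in U-Z-\{v\}$ that are dependent with $v$ given $Z$. Restart if $|C|>\mu^s+4s$.
4. Return all $u\in C$ that are dependent with $v$ given $C-\{u\}$.

---

**Lemma 2.** *In a $\lambda$-robust network with $\lambda=n^{o(1)}$, Shrink returns $N(v)$ at expected cost $\lambda^{O(1)}|U|$.*

The proof is in Appendix B. We call a run of Shrink a *probe* of $v$. Probing every variable with $U=V$ learns any $O(1)$-robust network at cost $O(n^2)$.

Smaller enclosures come from *listing*. Suppose that the component of $x$ in $G-Z$ lies in a known set $U$. The tests $(x,u\mid Z)$, for $u\in U-Z-\{x\}$, then identify this component at cost at most $|U|(|Z|+2)$.

### 4.2 The EMN-G Algorithm for Grids

In a grid, separators can be built by following coordinates.

**Theorem 2.** *For $d\ge2$, the grid can be learned at expected cost $O(n^{2-1/d})$.*

*Proof.* Call a variable *framed* if its coordinates and those of its neighbors are known. If $v$ is framed, we can frame a neighbor $w=v+e_i$ by probing $w$ and the neighbors of $v$. For $j\ne i$, the vertex $w\pm e_j$ is the common neighbor of $w$ and $v\pm e_j$ other than $v$. Any remaining neighbor of $w$ other than $v$ is $w+e_i$. The case $w=v-e_i$ is the same.

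To start, probe any $v$ and its neighbors. Two neighbors lie on the same axis exactly when $v$ is their only common neighbor. This frames $v$ up to a translation and a symmetry of the grid. Following each axis to its ends fixes the translation, with $O(L)$ probes.

EMN-G now works recursively on a box $Q$. The variables of $Q$ are known, one of them is framed, and all of $N(Q)$ has been probed. Probes in $Q$ use the enclosure $Q\cup N(Q)$, so they cost $O(|Q|)$ by Lemmas 1 and 2.

If all sides of $Q$ are at most 4, probe all of $Q$. Otherwise, walk inside $Q$ to the middle cross-section $S$ perpendicular to a longest side. Frame and probe $S$, and frame one vertex in each half. Identify the halves by listing with $Z=S\cup N(Q)$, and recurse on them.

Side lengths stay within a factor 3 of each other. So the number of probes and $|Z|$ are both $O(|Q|^{1-1/d})$, and the total cost is
$$\sum_{i\ge0}2^i\,O\big((n/2^i)^{2-1/d}\big)=O(n^{2-1/d}).\qquad\square$$

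### 4.3 Measuring Distance by Random Walks

An irregular network has no coordinates to follow, and breadth-first search examines too many variables. We use random walks instead, simulating each step by a probe. We assume the following, for a constant $C_0\ge2$ and a scale $\rho\ge1$.

- **(W1)** Inequality (1) holds with $q=3$.
- **(W2)** For $r\ge\rho$, every ball of radius $r$ has at least $\mathrm{vol}(2r)/C_0$ vertices.
- **(W3)** If $r\ge1$, $\mathrm{dist}(x,y)\le r$ and $t=t(r):=\lceil C_0r^2\ln n\rceil$, then $\sum_z\min\{P^t(x,z),P^t(y,z)\}\ge1/C_0$.

The algorithm is given these parameters, $D$ and $\mathrm{vol}$. Constant-factor upper estimates of the last two suffice.

**Lemma 3.** *There is $a=\Theta(\log n)$ such that, for $\rho\le r'\le r\le D$, the following procedures exist. Each guarantee fails with probability $O(n^{-10})$.*

1. *Scatter$(x,r,r')$ runs $\tilde O(\mathrm{vol}(r)/\mathrm{vol}(r'))$ walks, each of length $\tilde O(\mathrm{vol}(r)/r)$. It returns their endpoints. These lie in $B(x,ar)$, and every vertex of $B(x,r)$ is within distance $r'$ of one of them.*
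2. *Trace$(x,r)$ makes $\tilde O(\mathrm{vol}(r)/r)$ probes and returns a subset of $B(x,ar/2)$. Independent traces of two vertices at distance at most $r$ intersect.*

Call two vertices *$r$-near* if they are equal or their traces at scale $r$ intersect. Vertices at distance at most $r$ are $r$-near, and $r$-near vertices are at distance at most $ar$. One trace per vertex decides this relation for all pairs in a set.

### 4.4 The EMN-W Algorithm

Fix a large integer $k$ and let $b=n^{1/k}$. Algorithm 2 builds a separator around $B(x,2R)$. It starts with a coarse cloud of points and keeps a thin band that surrounds $x$. It then replaces the band by a finer cloud and repeats. The sets $F^-$ and $F^+$ mark the two sides of the band.

---
**Algorithm 2** Wall$(x,R)$, for $\rho b\le R\le D/b$.

1. Set $r=R/b$ and $F=$ Scatter$(x,7a^2R,r)$. Let $F^-$ be the points of $F$ that are $4R$-near to $x$. Let $F^+$ be those that are not $5aR$-near to $x$.
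2. *Thin.* Join two points of $F$ if they are $10ar$-near. Let $L_i$ be the points at distance $i$ from $F^-$ in this auxiliary graph. Choose $1\le i\le\lfloor b/(30a^2)\rfloor$ to minimize the size of $L_{3i-2}\cup L_{3i-1}\cup L_{3i}$. Replace $F$ by this union, $F^-$ by $L_{3i-2}$, and $F^+$ by $L_{3i}$.
3. If $r<\rho b$, compute $Z=\bigcup_{y\in F}B(y,r)$ by breadth-first search and return it.
4. *Refine.* Replace $F$ by $\bigcup_{y\in F}$ Scatter$(y,r,r/b)$. The new $F^\pm$ consists of the new points that are $2r$-near to a point of the old $F^\pm$. Replace $r$ by $r/b$ and go to step 2.

---

Algorithm 3 uses walls to reduce the enclosures of all variables in stages.

---
**Algorithm 3** EMN-W.

1. Set $U_0(v)=V$ for all $v$, and $R_i=D/b^i$.
2. For $i=1,2,\dots$, while $R_i\ge\rho b$:
   - Draw $\Theta(n\log n/\mathrm{vol}(R_i))$ centers uniformly from $V$.
   - For each center $x$, compute $Z=$ Wall$(x,R_i)$, using $U_{i-1}(v)$ for any probe of $v$. List the component $C_x$ of $x$ in $G-Z$ inside $U_{i-1}(x)$.
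   - Let $U_i(v)$ be the union of the sets $C_x$ that contain $v$.
3. Probe every variable using its last enclosure.

---

**Theorem 3.** *Assume (W1)–(W3). For $k$ large in terms of $C_0$ and $\varepsilon$, EMN-W learns the network within cost $O(\rho\,n^{2+\varepsilon}/D)$ with probability at least $2/3$.*

Lemma 3 and Theorem 3 are proved in Appendix C.

### 4.5 The EMN-F Algorithm for Flat Lattices

In two dimensions a random walk visits too much of the region it crosses. EMN-F instead learns a small ball and fits planar coordinates to it. It uses them to choose the next small ball, and so travels around a large parallelogram. The small balls are learned recursively.

**Theorem 4.** *For all $\varepsilon$, $K$ and $\Delta$ there is $\eta>0$ such that every $(\eta,\rho)$-flat lattice can be learned at expected cost $O(\rho\,n^{3/2+\varepsilon})$.*

The details and the proof are in Appendix D.

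## 5. Optimality Results

### 5.1 The Lower Bound

Define the balanced cut size
$$\beta=\min\{|\partial A|:\ n/8\le|A|\le7n/8\}.$$

**Theorem 5.** *If $\Gamma$ is $\lambda$-robust, then $W(\Gamma)\ge n\beta/(8000\kappa)$, where $\kappa=2(2\lambda^2)^\Delta$.*

The proof reveals positions to the learner in such a way that light tests almost always have a predictable outcome. Progress is measured by the boundary of the revealed set.

*Proof.* Suppose the bound fails. Let the bijection $\pi$ from variables to positions be uniformly random. Stop the algorithm before its cost exceeds $n\beta/(80\kappa)$, and fix its random choices in the best way. By Markov's inequality, the resulting deterministic algorithm succeeds with probability more than $0.65$.

**Closed sets.** Call a set $M$ of positions *closed* if $|M|<n/8$ and every strict superset of size at most $7n/8$ has a strictly larger edge boundary. The empty set is closed.

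Any set of size at most $7n/8$ with boundary less than $\beta$ lies in a closed set with no larger boundary. To find one, take an inclusion-maximal minimizer of the boundary among its supersets of size at most $7n/8$. This set has size less than $n/8$ by the definition of $\beta$.

We build a tree. Each node records the answers so far, a set $M$, and the variables on the positions of $M$, which we call *revealed*. The root has $M=\varnothing$, and $M$ is closed at every internal node. The *mass* of a node is $(n-|M|)!/n!$, the probability that $\pi$ agrees with its revealed variables.

Let the next test be $(X,Y\mid Z)$, of weight $w$. If $w>n/(2\kappa)$, the node has two children, one for each answer, and nothing is revealed. Otherwise the test is *light*.

**Predicting a light test.** Contract all positions outside $M$ to one vertex $*$. Place the unrevealed variables of $X$ and $Y$ at $*$, and delete the revealed variables of $Z$. Predict "dependent" exactly when $X$ and $Y$ are connected in this graph. One child records the predicted answer and reveals nothing.

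A prediction of independence is always correct. So is a prediction of dependence through a path avoiding $*$. In the remaining case, we define an *anchor* $u_X\notin M$. If $X$ has unrevealed variables, $u_X$ is the position of the first one. Otherwise $u_X$ is a position, determined by the node, that is adjacent to the part of $M-\pi(Z)$ reachable from $X$ within that set. Define $u_Y$ in the same way.

We claim that a wrong prediction has a *witness*. This consists of an anchor $u$, a set $A$, and a nonempty set $S\subseteq\pi(Z)-M$, of one of two forms:

- $A=\varnothing$ and $S=\{u\}$;
- $A$ is a pocket containing $u$, $S=N(A)-M$, and $|\partial A|\le2\Delta|S|$.

If an anchor lies in $\pi(Z)$, the first form applies. Otherwise the anchors lie in distinct components $A_X$ and $A_Y$ of $\Gamma-M-\pi(Z)$.

Enlarge $A_X$ by adding all components of $\Gamma-A_X$ except the one containing $A_Y$. Enlarge $A_Y$ symmetrically. Each enlarged set is connected and has a connected complement. The first is connected, contains $A_X$ and avoids $A_Y$, so it is disjoint from the second. One of them is therefore a pocket $A$, say the enlargement of $A_X$.

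Every edge of $\partial A$ starts in $A_X$, so $S=N(A)-M$ lies in $\pi(Z)$. Suppose that $e_1$ of these edges end in $S$ and $e_2$ end in $M$. Then
$$|\partial(M\cup A)|\le|\partial M|+e_1-e_2 .$$
Since $M$ is closed, $e_1>e_2$. Hence $S\neq\varnothing$ and $|\partial A|<2e_1\le2\Delta|S|$, which proves the claim.

For each possible witness, add children that record the answer "independent" and reveal $M\cup A\cup S$, one for each possible placement of variables. This set has size at most $n/8+n/2+w\le7n/8$. Since $N(A)\subseteq M\cup S$, its boundary is at most $|\partial M|+\Delta|S|$. If the boundary is less than $\beta$, these children reveal a fixed closed superset with no larger boundary instead. Otherwise they are *overflow leaves*. The other leaves are the nodes at which the algorithm stops. Every $\pi$ follows a path to a leaf with which it agrees.

**The potential.** Give a node at which cost $c$ has been spent the potential
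$$\Phi=2^{|\partial M|}\cdot\text{mass}\cdot e^{-8\kappa c/n}.$$
We show that the potentials of its children sum to at most $\Phi$. For a test that is not light, this follows from $2e^{-4}<1$.

For a light test, fix a side, $X$ or $Y$. Condition on the revealed variables and on the position of that side's anchor. By robustness, there are at most $\sum_{t=0}^{2\Delta j}\lambda^t\le2\lambda^{2\Delta j}$ candidate witnesses with $|S|=j$. For each, the probability that $S\subseteq\pi(Z)$ is at most $(2w/n)^j$. The children therefore have total potential at most
$$\Phi\,e^{-8\kappa w/n}\Big(1+4\sum_{j\ge1}\lambda^{2\Delta j}2^{\Delta j}(2w/n)^j\Big)\le\Phi\,e^{-8\kappa w/n}\,(1+8\kappa w/n)\le\Phi .$$
The root has potential 1, so
$$\sum_{\text{leaves}}2^{|\partial M|}\cdot\text{mass}\le e^{\beta/10}.$$

The overflow leaves thus have total mass at most $(e^{1/10}/2)^\beta<0.56$.

At any other leaf $|M|<n/8$, and the output is correct for at most $|\mathrm{Aut}(\Gamma)|$ bijections. Following a spanning tree shows that $|\mathrm{Aut}(\Gamma)|\le n\Delta^n$. The probability of success at these leaves is therefore at most
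$$e^{\beta/10}\,n\Delta^n/\lceil7n/8\rceil!=o(1),$$
because $\beta\le\Delta n$. The total probability of success is below $0.65$, a contradiction. $\square$

### 5.2 Proof of Theorem 1

**Grids and lattices.** Grids and tori satisfy (1) with $q=d$. So does every lattice. To see this, assign to each grid point a vertex whose image is within distance $K$, and let $A'$ be the points assigned to $A$. Then $|\partial A'|=O(|\partial A|)$ and $|A|=O(|A'|+|\partial A|)$, and likewise for the complements. Hence $\beta=\Omega(n^{1-1/d})$. Lemma 1 and Theorem 5 give the lower bounds in (a)–(c). Theorems 2 and 4 give the upper bounds in (a) and (c).

For (b), balls of radius $r\ge1$ have size $\Theta(\min\{r,L\}^d)$. This gives (W2) with $\rho=1$, and $D=\Theta(n^{1/d})$. Volume doubling and the Poincaré inequality are preserved by maps such as $\varphi$ (Coulhon & Saloff-Coste, 1995). Together they imply
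$$P^t(x,z)=\Omega(1/\mathrm{vol}(r))\qquad\text{for }t=\lceil4r^2\rceil,\ \mathrm{dist}(x,z)\le2r$$
(Delmotte, 1999; to use the statement for infinite graphs, apply it to $G\times\mathbb Z$ and project). Summing over $z\in B(x,r)$ bounds the overlap in (W3) from below. Overlap cannot decrease with time, so (W3) holds and Theorem 3 applies.

**Vertex-transitive graphs.** We use three published facts about these graphs.

- If $D\le n^{1/3}$, then (1) holds with $q=3$ (Tessera & Tointon, 2020, Theorem 1.10).
- If $\mathrm{vol}(\rho)\le\rho^m$ and $\rho$ is an integer that is large in terms of $m$, then $\mathrm{vol}(2r)=O_m(\mathrm{vol}(r))$ for all $r\ge\rho$ (a consequence of Tessera & Tointon, 2021, Corollary 1.4).
- $|\partial A|\ge|A|/(2D)$ for $|A|\le n/2$ (Babai & Szegedy, 1992).

The first gives (W1). The second gives (W2) with $\rho=\lceil n^{\varepsilon/2}\rceil$. The third gives $\beta=\Omega(n/D)$, and hence the lower bound in (d).

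For (W3) we use the entropy argument of Benjamini, Duminil-Copin, Kozma, and Yadin (2015). Let $H_s\le\ln n$ be the entropy of $P^s(x,\cdot)$, which does not depend on $x$. Then
$$H_{s+1}-H_s=\sum_yP(x,y)\,\mathrm{KL}\big(P^s(y,\cdot)\,\|\,P^{s+1}(x,\cdot)\big).$$
This is at most $(\ln n)/t$ for some $s<t$. By Pinsker's inequality, walks from adjacent vertices are within total variation distance $2\sqrt{\Delta(\ln n)/t}$ at time $s$, and therefore at time $t$. The triangle inequality gives (W3) for $C_0\ge16\Delta$. Theorem 3, applied with $\varepsilon/2$, completes (d).

**Expanders.** They satisfy (1) with $q=3$ and have $\beta=\Omega(n)$. Lemmas 1 and 2 and Theorem 5 give (e). $\square$

## 6. Conclusions and Future Research

We determined the optimal weighted cost for grids and expanders up to a constant factor, and for the other classes of Theorem 1 up to a factor $n^{o(1)}$. In each case it is, to this accuracy, the number of variables times the size of a balanced cut.

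Two cases remain open. For two-dimensional lattices that are not flat, our bounds are only $n^{3/2-o(1)}$ and $\tilde O(n^2)$. We have also not determined the cost for general vertex-transitive networks of diameter above $n^{1/3}$.

Our results count the weight of tests in the oracle model. They do not bound the computation between tests or the sample size. Some tests condition on many variables, and the trade-off between weighted cost and statistical reliability is a natural next question.

## Appendix A. Proof of Lemma 1

Let $\mathcal R\ge1$ bound the effective resistance between any two vertices. That resistance equals
$$\frac1{2\Delta}\sum_{s\ge0}\big(P^s(x,x)+P^s(y,y)-2P^s(x,y)\big).$$
By (3), we may take $\mathcal R=O(1)$ if $q=3$. If $q=2$ we may take $\mathcal R=O(\log n)$. Here the terms with $s>n^3$ are negligible, since the spectral gap is $\Omega(n^{-2})$. We show that $G$ is $O(\mathcal R^2)$-robust.

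Let $A$ be a pocket with $|\partial A|=t$, and let $A^c=V-A$. By (1), $|A|=O(t^2)$. Call the endpoints of $\partial A$ *terminals*. Eliminate the nonterminals from the Laplacians of $G$, $G[A]$ and $G[A^c]$ by taking Schur complements. This gives weighted graphs $\hat G$, $\hat A$ and $\hat A^c$.

Write $\tau$ for the weighted number of spanning trees. The eliminated block for $G$ is the direct sum of the other two eliminated blocks. The matrix-tree theorem therefore gives
$$\frac{\tau(G[A])\,\tau(G[A^c])}{\tau(G)}=\frac{\tau(\hat A)\,\tau(\hat A^c)}{\tau(\hat G)}.$$
Weighted degrees in $\hat G$ are at most $\Delta$, so $\tau(\hat G)\le\Delta^{2t}$.

Every cut of $\hat A$ has weight at least $\theta=1/(9\mathcal R)$. Indeed, its weight is the least energy $\sum_{uv}(f(u)-f(v))^2$ of a function $f:A\to[0,1]$ equal to 0 and 1 on the two classes of terminals. Since $A$ is connected, either $f$ changes by at least $1/3$ along an edge, or it takes a value in $[1/3,2/3]$. The first case is immediate. In the second, extend $\min\{f,1-f\}$ by zero outside $A$. This function has no greater energy in $G$, and it takes both the value 0 and a value at least $1/3$. Its energy is therefore at least $1/(9\mathcal R)$.

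Build a spanning tree of $\hat A$, which has $m\le t$ vertices, one edge at a time. When there are $j$ components, the edges between them weigh at least $j\theta/2$. Hence
$$(m-1)!\,\tau(\hat A)\ge m!\,(\theta/2)^{m-1},$$
so $\tau(\hat A)\ge(18\mathcal R)^{-t}$. The same holds for $\hat A^c$.

A uniform spanning tree of $G$ thus meets $\partial A$ in exactly one edge with probability at least $(18\mathcal R\Delta)^{-2t}$. For a fixed tree, the pockets that contain $v$ and have this property are nested. They have distinct sizes, so only $O(t^2)$ of them have boundary $t$. Taking expectations, $G$ has $O(t^2(18\mathcal R\Delta)^{2t})$ pockets containing $v$ with boundary $t$.

In the two-dimensional grid, $\partial A$ is a cycle of the planar dual. It is described by a self-avoiding path or cycle of $t$ steps in the dual square lattice, starting within distance $O(t^2)$ of $v$. There are $O(t^43^t)$ of these. $\square$

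## Appendix B. Correctness of Shrink

Every neighbor of $v$ belongs to $C$. So for $u\in C$, the set $C-\{u\}$ separates $v$ from $u$ exactly when $u\notin N(v)$, and any output is correct.

Each completed pass of step 2 at least halves $Z$. One attempt therefore costs $\lambda^{O(1)}|U|$. It remains to show that an attempt succeeds with probability at least $p^\Delta/2$.

Condition on $N(v)\subseteq Z$, which has probability at least $p^\Delta$. Call a pocket *covered* if $N(A)\subseteq Z$. A given vertex lies in at most $\mu^j$ pockets with $|N(A)|=j$, each of size at most $\mu^j$. We bound four events.

- The probability that $v$ or $y$ lies in a covered pocket with $|N(A)|>s$ is at most $2\sum_{j>s}\mu^jp^{j-\Delta}\le2\sum_{j>s}10^{-j}<0.01$.
- The probability that $y$ lies in a covered pocket with $N(A)\cap N(v)=\varnothing$ is at most $\sum_{j\ge1}(\mu p)^j<0.01$.
- A pocket with $N(A)\cap N(v)\ne\varnothing$ contains a vertex within distance 2 of $v$. Those with $|N(A)|\le s$ together contain $\lambda^{O(1)}$ vertices, so $y$ lies in one with probability $o(1)$.
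- The probability that $y\in Z\cup\{v\}$ is at most $p+o(1)$.

With probability at least $1/2$, none of these events occurs. Then $Z$ separates $v$ from $y$, and $y$ lies in no covered pocket.

Let $S\subseteq Z$ be any minimal separator of $v$ and $y$. Their components in $G-S$ both have neighborhood $S$, so both have connected complements. One of them is therefore a covered pocket, and it must be the component of $v$. Thus $|S|\le s$, and that component has at most $\mu^s$ vertices.

After a pass of step 2, choose such an $S$ inside the remaining set. Every surviving block meets $S$, since otherwise it would have been removed. So at most $s$ blocks survive. In step 3, the component of $v$ has at most $\mu^s$ vertices and $|Z|\le4s$. No restart occurs. $\square$

## Appendix C. Correctness of EMN-W

We begin with three estimates. Let $\gamma=\log_2C_0$. For $\rho\le r\le D$ and $s\ge1$,
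$$\mathrm{vol}(sr)\le C_0s^\gamma\,\mathrm{vol}(r),\qquad \mathrm{vol}(r)=\Omega(r^3),\qquad \mathrm{vol}(r)=O(nr/D). \tag{4}$$
The first follows by iterating (W2). For the second, apply (W1) to successive balls. Every ball of radius $r$ then has $\Omega(\min\{r^3,n\})$ vertices, and $D=O(n^{1/3})$. For the third, place $\Omega(D/r)$ disjoint balls of radius $r$ along a shortest path of length $D$, and use (W2).

**Proof of Lemma 3.** Take $a$ to be a large constant times $\ln n$. By (2), a walk of at most $2t(2r)$ steps from $x$ leaves $B(x,ar/2)$ with probability at most $n^{-20}$.

Scatter uses independent walks of length $2t$, where $t=t(2r)$. This length is $\tilde O(r^2)=\tilde O(\mathrm{vol}(r)/r)$ by (4). For $y\in B(x,2r)$, symmetry, (W3) and the Cauchy–Schwarz inequality give
$$P^{2t}(x,y)\ge\sum_{z\in B(x,ar)}\min\{P^t(x,z),P^t(y,z)\}^2\ge\frac1{4C_0^2\,\mathrm{vol}(ar)}.$$
A ball of radius $r'$ centered in $B(x,r)$ thus contains the endpoint of a given walk with probability $\Omega(\mathrm{vol}(r')/\mathrm{vol}(ar))$. The stated number of walks suffices for all such balls.

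Trace returns all vertices visited by $\Theta(m\log n)$ independent walks of length $2t$, where now $t=t(r)$. To define $m$, put $h=\sum_{s=0}^tP^s$. By (3) and $r=O(n^{1/3})$, there is $\Lambda=\tilde O(r)$ such that, for every $z$,
$$\sum_{z'}h(z,z')^2=\sum_{s,s'\le t}P^{s+s'}(z,z)=O(\sqrt t+t^2/n)\le\Lambda .$$
Set $m=\lceil2\sqrt{\Lambda\,\mathrm{vol}(ar)}/t\rceil$. By (4), the number of probes is
$$\tilde O\big(\sqrt{r\,\mathrm{vol}(r)}+r^2\big)=\tilde O(\mathrm{vol}(r)/r).$$

Suppose $\mathrm{dist}(x,y)\le r$. Let $\nu$ be the measure $\min\{P^t(x,\cdot),P^t(y,\cdot)\}$, normalized to mass 1. By (W3), we can independently mark each walk from $x$ or $y$, with probability at least $1/C_0$, so that a marked walk has law $\nu$ at time $t$. Except with probability $n^{-20}$, each side has $\Theta(\log n)$ disjoint groups of $m$ marked walks.

Take one group from each side. Let $\xi(z)$ and $\xi'(z)$ count their visits to $z$ during times $t,\dots,2t$. These random functions are independent and identically distributed. Put $g=\nu h$ and $I=\sum_z\xi(z)\xi'(z)$. At least $t/2$ of the mass of $g$ lies in $B(x,ar)$, so
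$$\mathbb EI=m^2\sum_zg(z)^2\ge\frac{m^2t^2}{4\,\mathrm{vol}(ar)}\ge\Lambda .$$
Also,
$$\mathbb E[\xi(z)\xi(z')]\le m^2g(z)g(z')+m\,g(z)h(z,z')+m\,g(z')h(z',z).$$
Squaring and summing over $z$ and $z'$ gives
$$\mathbb EI^2\le3(\mathbb EI)^2+6\Lambda\,\mathbb EI\le9(\mathbb EI)^2 .$$
Thus $\Pr(I>0)\ge1/9$. Repetition over the groups proves the lemma. $\square$

EMN-W relies on $\tilde O(n^3)$ guarantees from Lemma 3. They all hold with probability $1-o(1)$, and we assume so below.

**Lemma 4.** *Let $Z$ be the output of Wall$(x,R)$. The component of $x$ in $G-Z$ contains $B(x,2R)$ and is contained in $B(x,6a^2R)$. Both $|Z|$ and the number of probes are $\tilde O(\rho\,b^{\gamma+1}\mathrm{vol}(R)/R)$.*

*Proof.* An *escape path* runs from $x$ to a vertex outside $B(x,6a^2R)$. Call $(F,F^-,F^+)$ a *fence at scale $r$* if every escape path has a subpath $v_0,\dots,v_l$ for which there are points $y_0,\dots,y_l\in F$ with
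$$\mathrm{dist}(v_j,y_j)\le r\ \text{ for all }j,\qquad y_0\in F^-,\qquad y_l\in F^+.$$
Its *gap* is $\mathrm{dist}(F^-,F^+)$, taken to be infinite if either set is empty. We show that step 2 always starts with a fence at scale $r$ of gap at least $br$.

*Initially*, follow an escape path until it first leaves $B(x,6a^2R)$. Every vertex of this subpath is within distance $r$ of $F$. The point chosen for the first vertex is in $F^-$. The point chosen for the last is farther than $5a^2R$ from $x$, so it is in $F^+$. The gap is at least $5aR-4aR\ge br$.

*Thinning* leaves a fence of gap greater than $10ar$. Consecutive points $y_j$ are within distance $2r+1$, so their layer numbers differ by at most one. An auxiliary edge spans distance at most $10a^2r$, so these numbers run from 0 to at least $b/(10a^2)$. Keep the part that ends at the first visit to $L_{3i}$ and starts at the last earlier visit to $L_{3i-2}$. It stays in the three chosen layers. The two outer layers have no auxiliary edge between them, so their distance exceeds $10ar$.

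*Refining* then gives a fence at scale $r/b$. Each $v_j$ is within distance $r/b$ of a new point, which is within $2r$ of $y_j$. Each point of the new $F^\pm$ is within $2ar$ of the old $F^\pm$. The new gap is therefore at least $6ar\ge b\cdot(r/b)$.

It follows that $Z$ meets every escape path. After the first thinning, all points are farther than $4R$ from $x$, since they lie outside the initial $F^-$. Every vertex of $Z$ is within distance $(2a+1)R/b<2R$ of one of these points. So $Z$ avoids $B(x,2R)$, which proves the first assertion.

For the cost, let $r_j=R/b^j$, and let $n_j$ be the number of Scatter walks that produce the cloud at scale $r_j$. Thinning keeps a fraction $\tilde O(1/b)$ of a cloud, and there are at most $k$ scales. By induction,
$$n_j=\tilde O\Big(\frac{\mathrm{vol}(R)}{R}\cdot\frac{r_{j-1}}{\mathrm{vol}(r_j)}\Big).$$
Each walk, together with the traces from its endpoint, takes $\tilde O(\mathrm{vol}(r_{j-1})/r_j)$ probes. By (4), scale $r_j$ takes $\tilde O(b^{\gamma+1}\mathrm{vol}(R)/R)$ probes. The final balls have total size $\tilde O(r\,\mathrm{vol}(R)/R)$, where $r<\rho b$. $\square$

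**Proof of Theorem 3.** By (W2), with probability $1-o(1)$ every vertex is within distance $R_i$ of a center at each stage $i$. We claim that
$$B(v,R_i)\subseteq U_i(v)\subseteq B(v,12a^2R_i).$$
This holds for $i=0$. At stage $i$, Lemma 4 and $6a^2R_i\le R_{i-1}$ show that $C_x\subseteq U_{i-1}(x)$, so the listing is correct. A center within distance $R_i$ of $v$ gives the first inclusion. Any two vertices of a set $C_x$ are within distance $12a^2R_i$, which gives the second.

Thus all enclosures are valid. By Lemmas 1 and 2, a probe at stage $i$ costs $\tilde O(\mathrm{vol}(R_{i-1}))$ in expectation. Listing costs no more than this per element of $Z$, plus two such amounts. By Lemma 4 and (4), the stage costs
$$\tilde O\Big(\frac n{\mathrm{vol}(R_i)}\cdot\frac{\rho\,b^{\gamma+1}\mathrm{vol}(R_i)}{R_i}\cdot\mathrm{vol}(R_{i-1})\Big)=\tilde O\Big(\frac{\rho\,b^{\gamma+2}n^2}D\Big).$$
The last radius used is less than $\rho b^2$, so step 3 costs $\tilde O(\rho b^2n^2/D)$. This also covers the case in which there are no stages.

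There are at most $k$ stages. Choose $k>(\gamma+2)/\varepsilon$, and stop the algorithm if it exceeds ten times the resulting bound. It succeeds with probability at least $0.9-o(1)$. $\square$

## Appendix D. Correctness of EMN-F

Enlarge $K$ so that, in the given norm, the image of $\varphi$ is $K$-dense, edges have length at most $K$, and $\mathrm{dist}(u,v)\le K\|\varphi u-\varphi v\|+K$. Choose a large integer constant $b\ge100$, then a small $\delta$, and then a small $\eta$.

We define Learn$(x,R,U)$, which probes all of $B(x,R)$. It requires $U\supseteq B(x,100R)$ and $R\le L/(1000K)$. At these radii we may lift $\varphi$ from the torus to the plane.

If $R\le100b\rho/\eta$, use breadth-first search with enclosure $U$. Otherwise put $\ell=R/(100b)$, so that $\ell\ge\rho/\eta$. At scales $\ell$ and above, graph and norm distances agree up to a factor $1+O(\eta)$.

**Local coordinates.** After Learn$(z,100\ell,U)$, all distances between vertices of $B(z,20\ell)$ are known. A *chart* consists of a norm within a factor $K$ of the Euclidean norm, and a map $\psi$ from this ball to the plane that preserves distances up to $50\eta\ell$. The map $\varphi$ gives a chart. The algorithm selects any chart, which requires no tests.

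For small $\eta$, every chart is within $\delta\ell$ of an affine isometry composed with $\varphi$, on $B(z,10\ell)$. Otherwise, take counterexamples with $\eta\to0$, center them at $z$, and divide lengths by $\ell$. By the Arzelà–Ascoli argument, a subsequence of the correspondences $\varphi u\mapsto\psi u$ converges uniformly to an isometric embedding of a ball of radius 15 from one normed plane into another. The image of the open ball is open, by invariance of domain. An isometry between connected open subsets of normed spaces extends to an affine isometry (Mankiewicz, 1972). This is a contradiction.

We may also assume $K\le\delta\ell$. Given $u,v,w\in B(z,2\ell)$, select the vertex of $B(z,10\ell)$ whose chart image is nearest to $\psi u+\psi v-\psi w$. Its image under $\varphi$ is then within $9\delta\ell$ of $\varphi u+\varphi v-\varphi w$.

**Building the wall.** Every normed plane has unit vectors $f_1,f_2$ with $\|sf_1+tf_2\|\ge\max\{|s|,|t|\}$ (an Auerbach basis). Learn the ball of radius $100\ell$ around $x$. In a chart there, select the vertices nearest to $\psi x+0.9\ell f_1$ and $\psi x+0.9\ell f_2$. Their true displacements $e_1,e_2$ from $\varphi x$ satisfy
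$$\|e_i\|\le\ell,\qquad\|se_1+te_2\|\ge\tfrac\ell2\max\{|s|,|t|\}.$$

A *frame* at $(s,t)\in\mathbb Z^2$ is a triple of vertices whose images approximate $\varphi x+se_1+te_2+\{0,e_1,e_2\}$. Its first vertex is its *base*. Each target point of an adjacent frame has the form $u+v-w$ in the target points of the current frame. So after learning the ball of radius $100\ell$ around the base, we can construct any adjacent frame. An error $E$ grows to at most $3E+9\delta\ell$.

Move from $(0,0)$ to the square $\max\{|s|,|t|\}=1000b$, and once around it. This takes $O(b)$ calls at radius $R/b$, all with the set $U$. For small $\delta$, all errors stay below $\ell/10$. The square corresponds to a parallelogram whose points are at norm distance between $5R$ and $20R$ from $\varphi x$.

Join successive bases on the square by shortest paths. This gives a known closed walk of length $O(R)$. Its image, interpolated linearly, follows the parallelogram within distance $3\ell$ and so winds around $\varphi x$.

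Let $Z$ be the set of vertices within distance $2K^2+K$ of the walk. These vertices have been probed, and $|Z|=O(R)$. The image of any path from $x$ that leaves $B(x,30R)$ crosses the image of the walk, so the path meets $Z$. Also, $Z$ avoids $B(x,3R)$. The component $C$ of $x$ in $G-Z$ therefore satisfies
$$B(x,3R)\subseteq C\subseteq B(x,30R).$$

**Learning the interior.** List $C$ inside $U$. Then search breadth-first from $x$ to depth $R$. On reaching an unprobed vertex $y$, call Learn$(y,R/b,C)$. This is allowed because $B(y,100R/b)\subseteq B(x,3R)$. The centers of these calls are more than $R/b$ apart, so there are $O(b^2)$ of them.

**Cost.** Let $T(R)$ be the least number such that every call at radius $R$ has expected cost at most $T(R)(|U|+b^2R^2)$. The wall costs $O(b)\,T(R/b)(|U|+R^2)$. The listing costs $O(R|U|)$. The interior costs $O(b^2R^2)\,T(R/b)$, since $|C|=O(R^2)$. Therefore
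$$T(R)\le C_1b\,T(R/b)+C_1R,$$
where $C_1\ge2$ does not depend on $b$. In the base case, Lemmas 1 and 2 give $T(R)=\tilde O(R^2)=\tilde O(\rho R)$. Hence
$$T(R)=\tilde O\big(\rho R^{1+\log C_1/\log b}\big).$$

EMN-F calls Learn$(x,L/(1000K),V)$ as long as an unprobed $x$ remains, which happens $O(1)$ times. Since $L=\Theta(\sqrt n)$, a sufficiently large $b$ gives Theorem 4. $\square$
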